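# Chaos without dissipation in planar Brownian systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two copies of a Brownian system driven by the same noise approach or separate at rates given by its Lyapunov exponents. We ask how much entropy a system must produce in order to have prescribed exponents $\lambda_1\ge\lambda_2$. We consider overdamped steady states in two dimensions, with smooth forces and constant diffusion. When the exponents sum to zero, the infimum of the entropy production rate is exactly $4\lambda_1$. Dissipation remains necessary whenever $\lambda_1>(\sqrt5-2)|\lambda_2|$. Weaker chaos can be free: there is a $\rho_0>0$ such that every spectrum with $\lambda_2<0$ and $\lambda_1\le\rho_0|\lambda_2|$ occurs at equilibrium. In particular, finitely many small, smooth obstacles suffice to make a harmonic trap chaotic. Gradient dynamics with additive noise can therefore fail to synchronize in every dimension $d\ge2$. We do not determine the exact threshold at which dissipation becomes necessary.

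---

In thermostatted deterministic systems, dissipation can be read from the motion of nearby trajectories: the entropy production rate is minus the sum of the Lyapunov exponents [1]. Brownian systems behave differently. Frishman and Ronceray [2] introduced their *capacity* $C$, the rate at which a trajectory reveals the force field, and decomposed it as $4C=\dot S+G$. Here $\dot S$ is the entropy production rate and $G$ is the inflow rate of Baiesi and Falasco [3]. As Ref. [2] points out, it is $G$ that measures phase space contraction. The sum of the exponents thus gives the nondissipative part of the capacity. Do the individual exponents say anything about the dissipative part?

Several earlier results suggest that a positive exponent should require dissipation, at least in the plane. Flandoli, Gess and Scheutzow derived synchronization of gradient systems from a local stability assumption, which they verified for several classes of potentials [4]. Isotropic gradient flows that are white in time are stable below four dimensions [5]. For Brownian motion reflected by hard walls, synchronization can fail in three dimensions [6]. In the plane, however, Burdzy, Chen and Jones proved that it holds in bounded smooth domains with at most one hole, and left open whether any domain is unstable [7].

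Here we study the least entropy production compatible with a given planar spectrum. For a family of weak forces, chaos sets in when $\dot S$ exceeds $G$, to leading order (Sec. I). For forces of any strength, we bound $\dot S$ from below using the exponents alone (Sec. II). Our main result is that a whole range of chaotic spectra nevertheless occurs at equilibrium (Sec. III).

We consider the overdamped Langevin equation
$$dX=F(X)\,dt+\sqrt2\,dW \tag{1}$$
on $\mathbb R^d$ or on a flat torus. Any constant, positive definite diffusion tensor reduces to this case by a linear change of coordinates. Throughout, a *system* is a smooth $F$ with bounded first and second derivatives that has a steady-state density $P$ with $\langle|F|^2\rangle<\infty$. Brackets denote averages over $P$. Unless stated otherwise, $d=2$.

## I. The Lyapunov spectrum of Brownian trajectories

Write $g=\nabla\log P$ and $v=F-g$. The three rates of Ref. [2] are
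$$4C=\langle|F|^2\rangle,\qquad \dot S=\langle|v|^2\rangle,\qquad G=\langle|g|^2\rangle .$$
They satisfy $4C=\dot S+G$ and $G=-\langle\nabla\cdot F\rangle$. Both identities hold under our assumptions, because $g$ is the orthogonal projection of $F$ onto the closure of the gradients in $L^2(P)$ [8]. Equilibrium means $\dot S=0$, that is, $F=-\nabla U$ with $P\propto e^{-U}$.

An infinitesimal separation between two copies with the same noise obeys $\dot u=\nabla F(X)u$, so that $u_t=J_tu_0$. The Lyapunov exponents are the exponential growth rates of the singular values of $J_t$ [9]. We call the system *chaotic* if $\lambda_1>0$. Liouville's formula gives
$$\textstyle\sum_i\lambda_i=-G, \tag{2}$$
which excludes chaos in one dimension.

As a first example, take the $2\pi$-periodic force
$$F=\epsilon\sum_{q}\big[a\,\hat q^\perp\cos(q\cdot x)+b\,\hat q\sin(q\cdot x)\big], \tag{3}$$
where $q$ runs over $(1,0),(1,1),(0,1),(-1,1)$ and $\hat q=q/|q|$. Up to errors $O(\epsilon^3)$, we find (Appendix A)
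$$\dot S=2\epsilon^2a^2,\qquad G=2\epsilon^2b^2,\qquad \lambda_1=\frac{\dot S-G}{4}. \tag{4}$$
This is the spectrum of an isotropic Brownian flow [5], expressed in thermodynamic variables. The combination $(\dot S-G)/4$ is the *traffic* [2,10]. In this example dissipation promotes chaos and inflow suppresses it.

To go beyond weak forces, we measure $u$ with a length $|u|e^{w(x,\theta)}$ that depends on the position and on the direction $\theta=u/|u|$. The local growth rate of its logarithm is
$$\Gamma[w]=\theta\cdot\nabla F\,\theta+\mathcal Gw,$$
where $\mathcal G$ is the generator of $(X,\theta)$. For every smooth, compactly supported $w$,
$$\big\langle\min_\theta\Gamma[w]\big\rangle\le\lambda_1\le\big\langle\max_\theta\Gamma[w]\big\rangle . \tag{5}$$
This is a standard form of the Furstenberg–Khasminskii formula [9], recalled in Appendix A.

## II. The dissipation required by strong chaos

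Let $\Lambda=(\lambda_1-\lambda_2)/2$. By Eq. (2), the pair $(\Lambda,G)$ is equivalent to the spectrum.

**Theorem 1.** *Every planar system satisfies*
$$\Lambda^2\le C\,\min\Big\{2\Lambda+G,\ \big(\sqrt\Lambda+\sqrt G\big)^2\Big\}. \tag{6}$$
*In particular, if $\lambda_2<0$ and $\rho=\lambda_1/|\lambda_2|$, then*
$$\dot S\ge\tfrac12|\lambda_2|\,(\rho^2+4\rho-1). \tag{7}$$
*If $G=0$, then $\dot S\ge4\lambda_1$. The constant $4$ is optimal for each value of $\lambda_1>0$.*

Equation (6) is proved in Appendix B. Its first bound gives Eq. (7), since $2\Lambda=(1+\rho)|\lambda_2|$ and $G=(1-\rho)|\lambda_2|$. Its second bound gives $\lambda_1\le C=\dot S/4$ when $G=0$. For optimality, take $b=0$ and $\epsilon\to0$ in Eq. (3). The dilation $F\mapsto s^{-1}F(\cdot/s)$ multiplies all rates by $s^{-2}$, so $\lambda_1$ can be held fixed.

The capacity thus has a second meaning for planar incompressible flows: it is the sharp upper bound on the rate at which nearby trajectories separate. More generally, Eq. (7) shows that any spectrum with $\rho>\sqrt5-2\approx0.236$ implies broken detailed balance.

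## III. Chaos at equilibrium

Equation (4) suggests that the true threshold is $\rho=0$. We now show that it is not.

The idea behind the construction is as follows. Consider a particle diffusing outside a hard disk. Contact with the convex wall stretches the tangential component of $u$ and erases its normal component. When the particle returns to the wall at a different angle, part of the tangential component has become normal and is lost. For an isolated disk, the gain and the loss cancel exactly [7].

Now surround the disk by an attractive shell of strength $\epsilon$. The particle tends to return at a closer angle, which reduces the loss at order $\epsilon$. The mean contraction due to the shell is only of order $\epsilon^2$. The following statement, proved in Appendix C, realizes this mechanism with a smooth potential.

**Proposition.** *There are a smooth, compactly supported, radial potential $V$ on $\mathbb R^2$ and a smooth, compactly supported function $w(x,\theta)$ such that, for the force $-\nabla V$,*
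$$\mathcal I=\int e^{-V}\min_\theta\Gamma[w]\,dx>0 . \tag{8}$$

In two dimensions, $\mathcal I$ does not change when the obstacle is shrunk. Small obstacles therefore make finite contributions, which add up.

**Theorem 2.** *Consider any planar equilibrium system, with potential $U$ and density $P$. Given distinct points $x_1,\dots,x_N$, let*
$$U_s(x)=U(x)+\sum_{i=1}^NV\!\Big(\frac{x-x_i}{s}\Big).$$
*The equilibrium system with potential $U_s$ satisfies*
$$\liminf_{s\to0}\lambda_1\ \ge\ \mathcal I\sum_{i=1}^NP(x_i)-\sup_x\|\nabla^2U(x)\| . \tag{9}$$
*If the right-hand side is positive and $s$ is small, this system does not synchronize. More precisely, there is an $r_0>0$ such that any two solutions $X,Y$ with the same noise and distinct starting points obey*
$$\liminf_{\tau\to\infty}\frac1\tau\int_0^\tau\mathbb P\big(|X_t-Y_t|>r_0\big)\,dt>0 .$$

By placing enough obstacles in any fixed disk, one makes $\lambda_1$ as large as desired while keeping $\dot S=0$. Adding independent, harmonically trapped coordinates gives chaotic equilibrium systems in every dimension $d\ge2$. By Eq. (2), this range of dimensions is optimal.

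**Corollary.** *There is a $\rho_0>0$ such that every pair with $\lambda_2<0$ and $\lambda_2\le\lambda_1\le\rho_0|\lambda_2|$ is the spectrum of an equilibrium system on $\mathbb R^2$. Its potential can be taken quadratic outside a bounded set.*

Both statements are proved in Appendix D.

## IV. Discussion

The least entropy production compatible with a planar spectrum is zero for $\rho\le\rho_0$, is positive for $\rho>\sqrt5-2$, and equals $4\lambda_1$ (as an infimum) at $\rho=1$. The onset of chaos and the onset of unavoidable dissipation are therefore distinct.

We now compare these results with earlier work. To our knowledge, Theorem 2 gives the first planar gradient system with additive noise and a positive exponent. It shows that the stability assumption in the synchronization theory of Ref. [4] cannot be dropped. The closest precedents are Refs. [6,7], and we owe to Ref. [7] the observation that a hard disk is marginal. Our obstacle needs an attraction, so it does not settle the question of Ref. [7] about hard walls alone.

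Upper bounds on expansion that involve no derivative of the force are known in terms of local $L^p$ norms with $p>2d$ [11]. Theorem 1 uses only steady-state mean squares, and is sharp at $G=0$. Its first bound rests on the Fisher information identity that Bedrossian, Blumenthal and Punshon-Smith introduced to bound exponents from below [12]. For the second bound we replace the entropy in that identity by a logarithmic energy.

Theorem 2 also limits what force inference can establish. A planar diffusion almost surely avoids the points $x_i$. As $s\to0$, the law of a stationary trajectory of fixed duration therefore converges in total variation to the law without obstacles. Without a bound on the fine structure of the force, such a trajectory cannot certify that a system is stable, even if the system is known to be at equilibrium.

We have not located the largest $\rho$ compatible with equilibrium, and our proof gives no useful numerical value for $\rho_0$. The counterpart of Theorem 1 in higher dimensions, and the case of inhomogeneous diffusion, are not treated here.

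## Appendix A: Test functions and weak forces

*Proof of Eq. (5).* Take $X_0\sim P$ and an independent, uniformly distributed unit vector $u_0$. If $J_\tau$ has singular values $\sigma_1\ge\sigma_2$, averaging over $u_0$ gives
$$\mathbb E\log|u_\tau|=\mathbb E\log\frac{\sigma_1+\sigma_2}{2}=\lambda_1\tau+o(\tau). \tag{A1}$$
By Itô's formula for $\log|u|+w$, the left-hand side equals $\int_0^\tau\mathbb E\,\Gamma[w]\,dt+O(1)$. Since $X_t\sim P$, Eq. (5) follows.

*Proof of Eq. (4).* Write $F=\epsilon f$ and $\theta=(\cos\alpha,\sin\alpha)$. Then
$$\mathcal G=\Delta+\epsilon\mathcal B,\qquad \mathcal B=f\cdot\nabla+(\theta^\perp\cdot\nabla f\,\theta)\,\partial_\alpha .$$
Let an overbar denote the uniform average over $x$, and set
$$w_a=(-\Delta)^{-1}(\theta\cdot\nabla f\,\theta),\qquad w_b=(-\Delta)^{-1}\big(\mathcal Bw_a-\overline{\mathcal Bw_a}\big).$$
Then $\Gamma[\epsilon w_a+\epsilon^2w_b]=\epsilon^2\,\overline{\mathcal Bw_a}+O(\epsilon^3)$ uniformly. With $\alpha_q=\alpha-\arg q$,
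$$w_a=\sum_q\frac{\cos\alpha_q}{|q|}\big[b\cos\alpha_q\cos(q\cdot x)-a\sin\alpha_q\sin(q\cdot x)\big],$$
$$\overline{\mathcal Bw_a}=\frac{a^2-b^2}{2}\sum_q\cos^2\alpha_q\cos2\alpha_q=\frac{a^2-b^2}{2}.$$
Equation (5) gives $\lambda_1=\epsilon^2(a^2-b^2)/2+O(\epsilon^3)$.

For any smooth $\phi$, stationarity gives $\langle\phi\rangle=\bar\phi+\epsilon\langle f\cdot\nabla(-\Delta)^{-1}(\phi-\bar\phi)\rangle$. Applying this once to $|f|^2$ and twice to $\nabla\cdot f$ yields $4C=2\epsilon^2(a^2+b^2)$ and $G=2\epsilon^2b^2$, up to $O(\epsilon^3)$. ∎

## Appendix B: Bounding the spectrum by the capacity

### 1. The distribution of directions

We first work on a torus. Identify vectors with complex numbers, and let $\partial=(\partial_1-i\partial_2)/2$. In this appendix an overbar denotes complex conjugation. We have $\dot u=(\partial F)u+Q\bar u$, with $Q=\bar\partial F$. The direction $\zeta=u/\bar u=e^{i\psi}$ therefore obeys
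$$\dot\zeta=Q+2i\,\mathrm{Im}(\partial F)\,\zeta-\bar Q\zeta^2,\qquad \partial_\psi\dot\psi=-2\,\mathrm{Re}(\bar Q\zeta).$$

Start the process as in Appendix A. Let $\nu(t,x,\psi)$ be the conditional density of $\psi$ given $X_t=x$, relative to the uniform probability on the circle. The Fokker–Planck equation for $P\nu$ reads
$$\partial_t\nu=\Delta\nu+(g-v)\cdot\nabla\nu-\partial_\psi(\dot\psi\,\nu),\qquad \nu|_{t=0}=1. \tag{B1}$$
Its Feynman–Kac representation shows that $\nu$ is smooth and positive. The spatial operator in Eq. (B1) generates the time-reversed process, so it leaves $P$ invariant.

Put $m_n=\int\zeta^n\nu$ and $m=m_1$. Define
$$L(\tau)=\mathbb E\log\frac{|u_\tau|}{\sqrt{\det J_\tau}}=\mathbb E\log\frac{\sigma_1+\sigma_2}{2\sqrt{\sigma_1\sigma_2}} .$$
Then $L/\tau\to\Lambda$ and $\dot L=\mathrm{Re}\langle\bar Qm\rangle$. Integration by parts gives $\dot L=-\frac12\mathrm{Re}\langle\bar F(2\partial m+\bar gm)\rangle$. Writing $\|\cdot\|$ for the norm of $L^2(dt\otimes P)$ on $[0,\tau]$, we obtain
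$$L\le\sqrt{C\tau}\;\|2\partial m+\bar gm\| . \tag{B2}$$
We bound this norm in two ways.

### 2. The entropy bound

Let $\mathcal F=\int|\nabla\nu|^2/\nu$. Equation (B1) gives the finite-time form of the identity of Ref. [12],
$$\frac{d}{dt}\Big\langle\int\nu\log\nu\Big\rangle=2\dot L-\langle\mathcal F\rangle .$$
The entropy is nonnegative and vanishes initially, so $\int_0^\tau\langle\mathcal F\rangle\,dt\le2L$.

Since $\partial m=\int(\zeta-m)\,\partial\nu$, two applications of the Cauchy–Schwarz inequality give
$$|2\partial m+\bar gm|\le\sqrt{1-|m|^2}\,\sqrt{\mathcal F}+|m||g|\le\sqrt{\mathcal F+|g|^2}.$$
With Eq. (B2), this yields
$$L^2\le C\tau\,(2L+G\tau). \tag{B3}$$

### 3. The logarithmic energy bound

Let $\mathcal E=\sum_{n\ge1}|m_n|^2/n$. The transport term of Eq. (B1) contributes
$$n\big[Qm_{n-1}+2i\,\mathrm{Im}(\partial F)\,m_n-\bar Qm_{n+1}\big]$$
to $\partial_tm_n$. Its contribution to $\partial_t\mathcal E$ telescopes to $2\,\mathrm{Re}(\bar Qm)$. Hence
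$$\frac{d}{dt}\langle\mathcal E\rangle=2\dot L-2\sum_{n\ge1}\frac{\langle|\nabla m_n|^2\rangle}{n}.$$
Again $\mathcal E\ge0$ vanishes initially, so $\|\nabla m\|^2\le L$.

Now write
$$\sqrt P\,(2\partial m+\bar gm)=2\partial(\sqrt P\,m)+\tfrac12\sqrt P\,\bar gm .$$
For periodic $\phi$, Parseval's identity gives $\int|2\partial\phi|^2=\int|\nabla\phi|^2$. Since $|m|\le1$, it follows that $\|2\partial m+\bar gm\|\le\|\nabla m\|+\|g\|$. Therefore
$$L\le\sqrt{C\tau}\,\big(\sqrt L+\sqrt{G\tau}\big). \tag{B4}$$
Letting $\tau\to\infty$ in Eqs. (B3) and (B4) proves Eq. (6) on a torus.

### 4. Extension to the plane

Convolve $P$ and $FP$ with the same compactly supported mollifier, and periodize both over a large square lattice. Call the results $\tilde P$ and $\tilde F\tilde P$. The equation $\Delta P=\nabla\cdot(FP)$ is preserved, so $\tilde P$ is the steady state of $\tilde F$ on the torus. The Cauchy–Schwarz inequality gives $\tilde C\le C$ and $\tilde G\le G$.

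Send the period to infinity, and then the width of the mollifier to zero. Since $P$ and $FP$ are smooth and integrable, $\tilde F\to F$ in $C^1_{\rm loc}$. Moreover $\tilde P$, restricted to the centered cell, tends to $P$ in $L^1$. Hence $\tilde J_\tau\to J_\tau$ in law.

The last expression defining $L$ has a nonnegative integrand, so Fatou's lemma gives $L\le\liminf\tilde L$. Equations (B3) and (B4) amount to upper bounds on $L$ that increase with $C$ and $G$. They therefore pass to the limit. ∎

## Appendix C: Construction of the obstacle

We use three small parameters: the strength $\epsilon$ of the shell, a smoothing parameter $\kappa$, and the thickness $\delta$ of the wall. They will be chosen in this order. Constants in $O(\cdot)$ are independent of all three, while those in $O_\kappa(\cdot)$ may depend on $\kappa$.

### 1. Radial forces

Use polar coordinates $(r,\phi)$ and put $y=\log r$. Primes on functions of $y$ denote $\partial_y$. Let $p\propto e^{-V}$ and $\varphi=p'/p$, so that $F=\varphi\,x/r^2$.

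The azimuthal and radial components $u_\phi,u_r$ are stretched at rates $\varphi/r^2$ and $(\varphi'-\varphi)/r^2$. We now measure the direction of $u$ in the local frame, by $\tan(\psi/2)=u_r/u_\phi$. Set $\beta=\varphi-\varphi'/2$. For $w=w(y,\psi)$, the rescaled rate $\hat\Gamma=r^2\Gamma$ is
$$\hat\Gamma[w]=\tfrac12\varphi'+\beta\cos\psi+\hat{\mathcal G}w,\qquad
\hat{\mathcal G}=\partial_y^2+4\partial_\psi^2+\varphi\,\partial_y-2\beta\sin\psi\,\partial_\psi .$$
Since $dx=r^2\,dy\,d\phi$, our goal is to make $\int p\min_\psi\hat\Gamma[w]\,dy$ positive.

For a function $\mu=e^{\ell(y)}\in(0,1)$, set
$$w_0=\log|1+\mu e^{i\psi}|,\qquad q=\frac{\mu e^{i\psi}}{1+\mu e^{i\psi}} .$$
Differentiate $\log(1+\mu e^{i\psi})$ and use $e^{i\psi}(1-q)=q/\mu$ and $e^{-i\psi}q=\mu(1-q)$. This gives
$$\hat\Gamma[w_0]=A+B\,\mathrm{Re}\,q+(\ell'^2-4)\,\mathrm{Re}\,[q(1-q)], \tag{C1}$$
where
$$A=\mu\varphi+\tfrac12(1-\mu)\varphi',\qquad B=\ell''+\ell'\varphi+\beta\,\frac{1-\mu^2}{\mu}.$$

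### 2. A smooth wall of vanishing cost

Let $\eta=\delta^3$, and let $j$ be a smooth, even probability density supported in $[-\eta,\eta]$. Choose
$$\ell=-\delta-2\,(|\cdot|*j).$$
Then $\ell''=-4j$ and $|\ell'|\le2$, and $\ell=-\delta-2|y|$ for $|y|\ge\eta$. We call $y\le-\eta$ the *core* and $|y|\le\eta$ the *layer*.

Fix a smooth function $\varphi_1\le0$, supported in $[1,2]$ and not identically zero. Our force is $\varphi=\varphi_0+\epsilon\varphi_1$, where
$$\varphi_0=e^{2y}\,\frac{1+\mu}{1-\mu}\,K,\qquad K(y)=\int_y^\infty\frac{8\mu(z)}{(1+\mu(z))^2}\,e^{-2z}j(z)\,dz .$$
Note that $\varphi_0\ge0$ vanishes for $y\ge\eta$. We normalize $p(\eta)=1$, so that $p\le1$ everywhere.

For $y\le\eta$, differentiation gives
$$\varphi'=2\varphi+\frac{2\mu}{1-\mu^2}\,(\ell'\varphi-4j), \tag{C2}$$
and consequently
$$B=0,\qquad A=\varphi+\frac{\mu}{1+\mu}\,(\ell'\varphi-4j).$$

*In the layer*, $1-\mu=\delta+O(\delta^2)$. Hence $\varphi=O(1/\delta)$ and $p=1+O(\delta^2)$. The last term of Eq. (C1) is $O(\delta^{-2})$. The layer thus contributes $-2+O(\delta)$ to $\int p\min_\psi\hat\Gamma[w_0]\,dy$.

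*In the core*, $\mu=e^{-\delta}r^2$ and $K$ equals a constant $K_0=2+O(\delta^2)$. Both $F$ and $w_0$ are smooth at the origin, because $\mu$ and $\mu e^{i\psi}$ are polynomials in $x$. Put $\gamma=K_0e^\delta$, which lies in $[2,3]$ for small $\delta$. Then
$$\varphi=\gamma\mu\,\frac{1+\mu}{1-\mu},\qquad p\propto(1-\mu)^{-\gamma}e^{-\gamma\mu/2}. \tag{C3}$$
It follows that $\varphi=O(1/\delta)$ and $p=O(\delta^2/(1-\mu)^2)$. In particular $p(-\infty)=O(\delta^2)$ and $\int_{\rm core}r^2p\,dy=O(\delta)$.

Since $\ell'=2$ in the core, we have $\hat\Gamma[w_0]=A=2\varphi-K_0r^2$ there. As $p\varphi=p'$, the core contributes $2+O(\delta)$. Adding the two regions,
$$\int_{-\infty}^\eta p\,\min_\psi\hat\Gamma[w_0]\,dy=O(\delta). \tag{C4}$$
We also record that
$$\int_{-\infty}^\eta p\,\varphi\,dy\le1,\qquad \int_{-\infty}^\eta p\,\varphi^2\,dy=O(1/\delta). \tag{C5}$$

### 3. The gain from the shell

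In this subsection $\mu$ and $q$ are evaluated at $\delta=0$, so $\mu=e^{-2y}$. For $y\ge\eta$, the rate (C1) vanishes outside $[1,2]$. On that interval it equals $\epsilon(A_1+B_1\mathrm{Re}\,q)+O(\delta)$, with
$$A_1=\tfrac12\big[(1-\mu)\varphi_1\big]',\qquad B_1=-\frac{(1+\mu)^2}{2\mu^2}\Big[\frac{\mu(1-\mu)}{1+\mu}\,\varphi_1\Big]' .$$
We remove the angular dependence with the corrector
$$h(y,\psi)=\sum_{n\ge1}(-1)^{n+1}\cos n\psi\int_1^2\frac{e^{-2n|y-z|}-e^{-2n(y+z)}}{4n}\,B_1(z)\,e^{-2nz}\,dz .$$
The series converges with all derivatives for $y\ge-1/2$. It satisfies
$$(\partial_y^2+4\partial_\psi^2)h=-B_1\mathrm{Re}\,q,\qquad h(0,\psi)=0,$$
and it is $O(e^{-2y})$ at infinity, as are its derivatives.

The slope $k(\psi)=\partial_yh(0,\psi)$ is smooth and even. Summing the series and integrating by parts,
$$k(0)=\int B_1\,\frac{\mu^2}{1+\mu^2}\,dy=-2\int\frac{\mu^2(1-\mu)^2}{(1+\mu^2)^2}\,\varphi_1\,dy>0 . \tag{C6}$$
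This is the gain produced by the attraction. Fix $M>0$ such that
$$k(\psi)\ge k(0)-M\sin^2(\psi/2)\quad\text{for all }\psi. \tag{C7}$$

To switch the corrector off in the core, let $T=\max(\cdot,0)*j$ and $w_1=T\,h/y$, extended by zero. This function is smooth. It vanishes for $y\le-\eta$ and equals $h$ for $y\ge\eta$.

For $y\ge\eta$, the function $\hat\Gamma[w_0]+\epsilon\hat{\mathcal G}w_1$ is supported in $[1,2]$, where it equals $\epsilon A_1+O(\epsilon^2+\delta)$. There $p=1+O(\epsilon)$, and $\int A_1\,dy=0$. Hence
$$\int_\eta^\infty p\,\min_\psi\big(\hat\Gamma[w_0]+\epsilon\hat{\mathcal G}w_1\big)\,dy=O(\epsilon^2+\delta). \tag{C8}$$

In the layer, $T''=j$, $0\le T'\le1$ and $0\le T\le\eta$. By Eq. (C2), $\beta=O(j/\delta+\delta^{-2})$ there. Therefore
$$\hat{\mathcal G}w_1=j\,k(\psi)+O(\delta^2j+\delta^{-1}). \tag{C9}$$
The error in Eq. (C9) has integral $O(\delta^2)$.

### 4. Alignment at the wall

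Equation (C9) involves $k(\psi)$, whereas only $k(0)$ is known to be positive. We need one more test function, which expresses that the wall aligns $u$ with the tangent direction $\psi=0$.

Define
$$N(a,b)=\sqrt{a^2+\kappa^2b^2}+\sqrt{b^2+\kappa^2a^2},\qquad w_2=\log N\big(\cos\tfrac\psi2,\ p^{-1/2}\sin\tfrac\psi2\big).$$
Let $H(z)=\log N(1,z)$. Direct differentiation gives
$$\frac{z^2}{2(1+z^2)}\le zH_z\le1,\qquad z^2H_{zz}\le\frac{z^2N_{zz}}{N}\le\frac{\kappa(|z|+1)}{N}\le\kappa . \tag{C10}$$

With $z=p^{-1/2}\tan(\psi/2)$ we have $\log|u|+w_2=\log|u_\phi|+H(z)$. Therefore
$$\hat\Gamma[w_2]=\varphi+\Big(\frac{\varphi'}2-\frac{\varphi^2}4-2\varphi\Big)zH_z+\frac{\varphi^2}4\,z^2H_{zz}+4\partial_\psi^2w_2 , \tag{C11}$$
extended by continuity to $\psi=\pi$. The last term is $O_\kappa(1/p)$. Indeed, $N$ is smooth and homogeneous, its argument has length at least $1$, and the $\psi$-derivatives of that argument have length at most $p^{-1/2}$.

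In the core, Eqs. (C2) and (C3) with $\gamma\ge2$ show that the parenthesis in Eq. (C11) is at most
$$\varphi\Big[\frac{2\mu}{1-\mu^2}-\frac{\mu(1+\mu)}{2(1-\mu)}-1\Big]=\varphi\Big[\frac{\mu(3+\mu)}{2(1+\mu)}-1\Big]\le0 .$$
In the layer, Eq. (C2) shows that it is at most $-j/\delta+O(\delta^{-2})$. Also $zH_z\ge\frac12\sin^2(\psi/2)$, because $p\le1$.

Take a smooth cutoff $0\le\chi(y)\le1$, supported in $[-1,1]$ and equal to $1$ on $[-\frac12,\frac12]$. Then
$$\hat\Gamma[\chi w_2]=\chi\hat\Gamma[w_2]+(1-\chi)\hat\Gamma[0]+(\chi''+\varphi\chi')w_2+2\chi'\partial_yw_2 .$$
On $|y|\ge\frac12$, the functions $\varphi$ and $\varphi'$ are bounded and integrable, uniformly in the parameters. Moreover $p|w_2|=O(1)$ and $|\partial_yw_2|\le|\varphi|/2$. The last three terms, maximized over $\psi$ and integrated against $p$, thus contribute $O(1)$.

Together with Eqs. (C5), (C10) and (C11), this gives a function $E(y)$ such that
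$$\hat\Gamma[\chi w_2]\le E(y)-\frac{j}{2\delta}\sin^2\frac\psi2,\qquad \int pE\,dy\le O(\kappa/\delta)+O_\kappa(1). \tag{C12}$$

### 5. Combining the test functions

Set
$$w=(1+2M\delta)\,w_0+\epsilon w_1-2M\delta\,\chi w_2 .$$
Since $\hat\Gamma$ is affine in $w$,
$$\hat\Gamma[w]=(1+2M\delta)\,\hat\Gamma[w_0]+\epsilon\hat{\mathcal G}w_1-2M\delta\,\hat\Gamma[\chi w_2].$$
By Eq. (C7), the leading layer terms of Eqs. (C9) and (C12) combine into
$$j\,\big[\epsilon k(\psi)+M\sin^2(\psi/2)\big]\ge\epsilon\,k(0)\,j .$$
The remaining terms are controlled by Eqs. (C4), (C8), (C9) and (C12). We obtain
$$\int p\,\min_\psi\hat\Gamma[w]\,dy\ \ge\ \epsilon k(0)-O(\epsilon^2)-O(\kappa)-O_\kappa(\delta).$$
By Eq. (C6), the right-hand side is positive if we choose first $\epsilon$, then $\kappa$, then $\delta$ small enough.

For $y\ge2$ the force vanishes, $\hat\Gamma[w]=0$, and $w$ and its derivatives are $O(e^{-2y})$. Cutting $w$ off between $y=R$ and $y=R+1$ changes the integral by $O(e^{-2R})$, so it stays positive for large $R$. Finally, $V=-\log[p/p(\infty)]$ is smooth and compactly supported. This proves the Proposition. ∎

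## Appendix D: From one obstacle to a chaotic system

### 1. The exponent

Apply Eq. (5) to the potential $U_s$, with $w_s=\sum_iw((x-x_i)/s,\theta)$. For small $s$, the obstacles and test functions are supported in disjoint disks of area $O(s^2)$. On the $i$th disk,
$$\Gamma[w_s](x,\theta)=s^{-2}\,\Gamma_V[w]\Big(\frac{x-x_i}s,\theta\Big)+O(1/s),$$
where $\Gamma_V$ is the rate for the force $-\nabla V$ alone. Outside the disks, $\Gamma[w_s]\ge-\sup\|\nabla^2U\|$.

The partition function of $U_s$ tends to that of $U$. The $i$th disk therefore contributes $\mathcal I\,P(x_i)+o(1)$ to $\langle\min_\theta\Gamma[w_s]\rangle$. This proves Eq. (9).

### 2. Absence of synchronization

We follow the usual comparison between the two-point motion and its linearization [13]. Fix $s$ such that $c=\langle\min_\theta\Gamma[w_s]\rangle>0$. The separation $Z=Y-X$ never vanishes, and $\dot Z=\nabla F(X)Z+O(|Z|^2)$.

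Let $\Psi(x,Z)$ be $\log|Z|+w_s(x,Z/|Z|)$, multiplied by a smooth cutoff in $|Z|$ that equals $1$ near zero and has small support. The generator $\mathcal A$ of $(X,Z)$ maps $\Psi$ to a bounded function, equal to $\Gamma[w_s]+O(|Z|)$ near $Z=0$. Hence, for some $r_0,c_1>0$,
$$\mathcal A\Psi\ge\min_\theta\Gamma[w_s](x,\theta)-\frac c2-c_1\mathbf 1_{|Z|>r_0}.$$

Take expectations and average over time. The first term on the right tends to $c$, because a nondegenerate diffusion with a steady state is ergodic from every starting point. The upper limit of the left-hand side is at most zero, because $\Psi$ is bounded above. The lower limit in Theorem 2 is therefore at least $c/(2c_1)$. ∎

### 3. Realizing the intermediate spectra

By Theorem 2, there is a smooth, compactly supported $V_*$ such that the potential $|x|^2/2+V_*$ is chaotic. Consider the family $|x|^2/2+aV_*$ for $a\in[0,1]$. We show that $\lambda_1$ is continuous in $a$, using the argument of Furstenberg and Kifer [14].

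We claim that $\int\theta\cdot\nabla F\,\theta\,d\pi=\lambda_1$ for every stationary law $\pi$ of $(X,\zeta)$, where $\zeta=u/\bar u$. This is clear when $\lambda_1=\lambda_2$, which includes $a=0$. Otherwise, if the claim fails, some ergodic stationary law gives the value $\lambda_2$.

Under that law, Oseledets' theorem identifies $\zeta_0$ with the most contracting direction, which is a function of $X_0$ and the future noise. But $\zeta_0$ is conditionally independent of that noise given $X_0$. Thus $\zeta_0=e(X_0)$ for a measurable function $e$.

Since $\dot\zeta$ is bounded, $\mathbb E|e(X_t)-e(X_0)|^2=O(t^2)$. The semigroup of $X$ is self-adjoint, so the spectral measure of $e$ is concentrated at zero. By ergodicity, $e$ is constant. This fixed direction is then an eigendirection of $\nabla^2V_*$ at every point. Hence $V_*$ is a sum of functions of two orthogonal coordinates, which is impossible for a nonzero function with compact support. The claim follows.

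Stationary laws exist for each $a$ and form a tight family, since their first marginals are the Gibbs densities. Their weak limits as $a\to a_0$ are stationary for $a_0$. The claim therefore implies that $\lambda_1$ is continuous.

The inflow rate $G>0$ is also continuous in $a$. So $\rho=\lambda_1/(\lambda_1+G)$ takes every value between $-1$, at $a=0$, and some $\rho_0>0$, at $a=1$. A dilation then sets $\lambda_2$ to any negative value without changing $\rho$. This proves the Corollary. ∎
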